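# The exponential statistical manifold of a product space: margins, interaction and hypercontractivity

Claude

*Autonomous unpublished manuscript*

Let $\mathscr M$ be the exponential manifold of positive densities on a product of $d\ge2$ σ-finite measure spaces. Pistone and Rogantin showed in 1999 that, for $d=2$, the margins and the interaction parametrize a neighbourhood of a product density $p$. We regard each margin as a point of its own exponential manifold and ask where this parametrization has a continuous inverse.

We prove that it maps the maximal exponential model of $p$ bijectively onto a product set. The mapping from a density to its margins is open near $q$ if and only if every pair of coordinates is hypercontractive under $q$, and we compute the largest ball of the chart at $q$ on which it is open. For $d=2$ the same condition is equivalent to local continuity, and to local Lipschitz continuity, of the inverse parametrization. For every $d$ the parametrization is locally bi-Lipschitz on the ball of radius $1/3$ around $p$; this radius is optimal if two factors are non-atomic. At a Gaussian density with common correlation $\rho\in\,]0,1[$ the inverse is locally Lipschitz if and only if $(d-1)\rho^2<1$.

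*Keywords:* exponential statistical manifolds; Fréchet class; hypercontractivity; mixed parametrization; Schrödinger system; variation independence

## 1. Introduction

A positive contingency table is determined by its margins and its odds ratios. These can be prescribed independently, and the table depends smoothly on them; see Barndorff-Nielsen (1978) and Bergsma and Rudas (2002). Pistone and Rogantin (1999, Proposition 37) carried this mixed parametrization over to the nonparametric manifold of Pistone and Sempi (1995), without any assertion about its inverse. They also proved (Proposition 33) that a statistic induces a continuous mapping between exponential manifolds.

The two results together raise a question. Suppose that the margins and the interaction of a density move a little, each margin in its own exponential manifold. Is there a density with the new parameters, and is it close to the old one? The choice of topology matters here. With the margins taken in the $x\log x$ class, as in their Proposition 37, positivity already prevents the image from being open in general.

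Recovering the density amounts to solving a Schrödinger system. Measurable solutions exist under weak conditions (Csiszár 1975; Rüschendorf and Thomsen 1993; Borwein *et al.* 1994; Sei and Yano 2024). The closest result on well-posedness is that of Carlier and Laborde (2020), who work in $L^\infty$ with data bounded above and away from zero. For unbounded data there are sufficient conditions for stability in Wasserstein distance (Eckstein and Nutz 2022), in probability (Nutz and Wiesel 2023) and in relative entropy (Ghosal and Nutz 2022). The last paper also derives exponential moments of the solutions from growth conditions on the kernel. Open mapping theorems for margins in the usual topologies on measures go back to Eifler (1975). We know of no earlier necessary and sufficient condition in the exponential topology. The one found here uses no metric or smoothness on the sample space.

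Section 2 fixes the notation, and Section 3 proves that margins and interaction are variation independent on a whole maximal exponential model. Section 4 introduces a number $\kappa(q)$ which measures how often rare events in different coordinates occur together. The principal results are in Sections 5 and 6. The margin mapping is open exactly up to the radius $(\kappa-1)/(\kappa+1)$ in the chart at $q$ (Theorem 9). The same radius governs the inverse parametrization when $d=2$ (Theorem 13), and the radius $1/3$ is valid at a product density for all $d$ (Theorem 14). For $d\ge3$ we do not characterize all points where the inverse is Lipschitz. The Gaussian example of Section 7 shows that hypercontractivity is then insufficient.

## 2. The framework

### 2.1. The manifold

Let $(X,\mathscr X,\mu)$ be the product of the σ-finite spaces $(X_i,\mathscr X_i,\mu_i)$, $i=1,\dots,d$. Let $\mathscr M$ and $\mathscr M_i$ be the corresponding sets of positive probability densities. For $q\in\mathscr M$ we write $q(A)$ for the probability of $A$, $\|\cdot\|_{\alpha,q}$ for the norm of $L^\alpha(q)$, and
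$$\|u\|_q=\inf\{r>0:\mathrm E_q[\cosh(u/r)]\le2\}$$
for the norm of the Orlicz space $L^\phi(q)$. Thus $\|u\|_q\le r$ implies $\mathrm E_q[e^{|u|/r}]\le4$, and $\|u\|_{\alpha,q}\le C_\alpha\|u\|_q$ for finite $\alpha$. The centred elements form the space $B_q$. We put
$$K_q(u)=\log\mathrm E_q[e^u],\qquad e_q(u)=e^{u-K_q(u)}q,\qquad s_q(q')=\log\frac{q'}q-\mathrm E_q\Big[\log\frac{q'}q\Big],$$
$$\mathscr U_q(r)=\{e_q(u):u\in B_q,\ \|u\|_q<r\},\qquad0<r\le1 .$$
The chart domain of Pistone and Sempi is $\mathscr U_q(1)$.

We use the following facts (Pistone and Sempi 1995; Cena and Pistone 2007; Santacroce *et al.* 2016). The connected component $\mathscr E_q$ of $q$, called the maximal exponential model, consists of the $q'$ such that
$$\mathrm E_{q'}[(q'/q)^\epsilon]+\mathrm E_q[(q/q')^\epsilon]<\infty\quad\text{for some }\epsilon>0.\tag1$$
For these $q'$ we have $L^\phi(q')=L^\phi(q)$, with equivalent norms. The mapping $s_q$ is a homeomorphism of $\mathscr E_q$ onto an open convex subset of $B_q$ containing the open unit ball. Changes of chart are affine isomorphisms, so local Lipschitz continuity does not depend on the chart.

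The $x\log x$ class is normed by $\|h\|_{*,q}=\sup\{\mathrm E_q|hu|:\|u\|_q\le1\}$, and its dual is isometric to $L^\phi(q)$ (Rao and Ren 1991). For $\alpha>1$ we have $\|h\|_{1,q}\le\|h\|_{*,q}\le C_\alpha\|h\|_{\alpha,q}$.

### 2.2. Margins and interaction

We write $T_i^qh=\mathrm E_q[h\mid x_i]$, and $q_i$ for the $i$th margin of $q$. When a density $q$ has been fixed, $h^\circ$ means $h-\mathrm E_q[h]$. Throughout, $p=p_1\cdots p_d$ is a product density and $\mathscr E=\mathscr E_p$.

The operator $I-\sum_iT_i^p$ is a continuous projection of $B_p$ onto
$$W=\{w\in B_p:T_i^pw=0\text{ for all }i\},$$
with kernel $B_{p_1}\oplus\dots\oplus B_{p_d}$.

**Definition 1 (Mixed parametrization).** *The* margin mapping *is $\hat\varphi:\mathscr M\to\prod_i\mathscr M_i$, $\hat\varphi(q)=(q_1,\dots,q_d)$. The* interaction *of $q\in\mathscr E$ is $\iota(q)=(I-\sum_iT_i^p)s_p(q)\in W$. The* mixed parametrization *of $\mathscr E$ is $F=(\hat\varphi,\iota)$.*

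The set $\mathscr I=\iota(\mathscr E)$ is open and convex in $W$. By (1) and the Jensen inequality, $\hat\varphi$ maps $\mathscr E_q$ into $\prod_i\mathscr E_{q_i}$. In the charts at $q$ and at its margins it has the components
$$G_i(u)=(\log T_i^qe^u)^\circ .$$
The next proposition collects routine estimates. Part (c) is close to Proposition 33(b) of Pistone and Rogantin (1999).

**Proposition 2 (Change of density).** *Let $q\in\mathscr M$, $u\in B_q$, $\|u\|_q\le r<1$ and $q'=e_q(u)$.*

(a) *For every random variable $Y\ge0$,*
$$\mathrm E_{q'}[Y]\le4\|Y\|_{1/(1-r),q},\qquad\mathrm E_q[Y]\le4\|Y\|_{1+r,q'}.\tag2$$

(b) *If $r\le\frac12$, each of the norms $\|\cdot\|_q$, $\|\cdot\|_{q'}$ is at most $10$ times the other.*

(c) *Let $u,u+z\in B_q$ have norms at most $\frac12$, and put $q_t=e_q(u+tz)$. Then*
$$G_i(u+z)-G_i(u)=\int_0^1(T_i^{q_t}z)^\circ\,dt,\tag3$$
$$\|T_i^{q_t}h-T_i^{q'}h\|_{2,q}\le C\|z\|_q\|h\|_q,\qquad h\in L^\phi(q),\ 0\le t\le1,\tag4$$
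*where $C$ is an absolute constant. In particular $\hat\varphi$ and $F$ are locally Lipschitz.*

**Proof.** (a) The first inequality follows from the Hölder inequality and $K_q(u)\ge0$. For the second, the Hölder inequality gives
$$\mathrm E_q[Y]\le\|Y\|_{1+r,q'}\,\mathrm E_q[e^{(K_q(u)-u)/r}]^{r/(1+r)}.$$
The last expectation is at most $\mathrm E_q[e^{u/r}]\,\mathrm E_q[e^{-u/r}]\le4$.

(b) Apply (2) to $Y=\cosh(h/2)$, for which $Y^2\le\cosh h$. If $h$ has norm at most 1 for one density, then $\cosh(h/2)-1$ has mean less than 5 for the other. Convexity gives the claim.

(c) For small $\epsilon>0$ and almost every $x_i$, the function $(s,t)\mapsto T_i^qe^{u+tz+sh}$ is finite at the corners of $[-\epsilon,\epsilon]\times[-\epsilon,1+\epsilon]$. It is therefore smooth inside this rectangle. Differentiation gives (3), and also
$$\frac d{dt}T_i^{q_t}h=\mathrm{cov}_{q_t}[h,z\mid x_i].$$
By (2), the $L^2(q)$ norm of this covariance is at most twice its $L^4(q_t)$ norm, hence at most $4\|h\|_{8,q_t}\|z\|_{8,q_t}$. With (b) this proves (4).

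Finally, $T_i^{q_t}$ is a contraction of $L^\phi(q_t)$. By (3), (b) and the Minkowski integral inequality, $G_i$ is Lipschitz on the ball of radius $\frac12$. □

## 3. The range of the mixed parametrization

We use the following existence theorem (Sei and Yano 2024, Theorem 1, based on Borwein *et al.* 1994). Let $m=m_1\cdots m_d$ be a product density, and let $\lambda>0$ be such that $\lambda$ and $\log\lambda$ belong to $L^1(m)$. Then there are measurable functions $a_i(x_i)\in\,]0,\infty[$ such that $a_1\cdots a_d\,\lambda m$ has margins $m_1,\dots,m_d$. Our task is to show that this density stays in the model.

**Theorem 3 (Variation independence).** *$F$ is a bijection of $\mathscr E$ onto $\mathscr E_{p_1}\times\dots\times\mathscr E_{p_d}\times\mathscr I$.*

**Proof.** Suppose that $F(q)=F(q')$. Then $\log(q/q')$ is a sum of elements of the spaces $L^\phi(p_i)$, so it has the same mean under $q$ and $q'$. The two Kullback–Leibler informations between $q$ and $q'$ therefore add up to zero, and $q=q'$.

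Now let $m_i\in\mathscr E_{p_i}$ and $\tilde q\in\mathscr E$. By (1), $m=m_1\cdots m_d$ belongs to $\mathscr E$, and $\lambda=\tilde q/m$ satisfies
$$\mathrm E_m[\lambda^{1+\epsilon}+\lambda^{-\epsilon}]<\infty$$
for some $\epsilon>0$. Let $q=a_1\cdots a_d\,\lambda m$ have margins $m_i$. Say that $Y\ge0$ *has a moment* if some positive power of $Y$ is integrable. This property is preserved by finite products, and it follows from any polynomial bound on the tail.

Choose $\delta>0$ such that $D=\{\prod_{j\ne i}a_j\ge\delta\}$ has $m(D)>0$. The $i$th margin condition gives $\delta a_iT_i^m[\lambda1_D]\le1$. Since $D$ is independent of $x_i$ under $m$, the conditional Hölder inequality gives
$$m(D)^{1+\epsilon}\le(T_i^m[\lambda1_D])^\epsilon\,T_i^m[\lambda^{-\epsilon}]\le(\delta a_i)^{-\epsilon}\,T_i^m[\lambda^{-\epsilon}].$$
Hence $\mathrm E_q[a_i^\epsilon]=\mathrm E_m[a_i^\epsilon]<\infty$. Separating the set where some $a_j$ exceeds $t$, we get for every event $A$ and every $t\ge1$
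$$q(A)\le Ct^{-\epsilon}+\mathrm E_m\Big[1_A\,\lambda\prod_j\min(a_j,t)\Big].$$
For $A=\{a_i<t^{-d}\}$ the last term is at most $1/t$. For $A=\{\lambda^\epsilon>t^{d+1}\}$ it is at most $\mathrm E_m[\lambda^{1+\epsilon}]/t$. Thus $1/a_i$ and $\lambda$ have a moment under $q$. Since the margins agree, $1/a_i$ also has one under $m$.

It follows that $q/m$ has a moment under $q$ and that $m/q$ has one under $m$. By (1), $q\in\mathscr E$. Moreover $\log a_i\in L^\phi(m_i)=L^\phi(p_i)$, so $\iota(q)=\iota(\tilde q)$. □

## 4. Tail order and hypercontractivity

We call two events, or two random variables, a *coordinate pair* if one depends on $x_i$ only and the other on $x_j$ only, with $i\ne j$.

**Definition 4 (Tail order).** *The* tail order *$\kappa(q)\in[1,\infty]$ of $q\in\mathscr M$ is the supremum of the $k\ge1$ for which there is a constant $C$ with*
$$q(A\cap B)\le C\max\{q(A),q(B)\}^k\tag5$$
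*for all coordinate pairs $A,B$. We put*
$$R(q)=\frac{\kappa(q)-1}{\kappa(q)+1},$$
*with $R(q)=1$ if $\kappa(q)=\infty$. The density $q$ is* hypercontractive *if there is an $\alpha\in\,]1,2[$ such that $\mathrm E_q|fg|\le\|f\|_{\alpha,q}\|g\|_{\alpha,q}$ for all coordinate pairs $f,g$.*

With half-lines in place of arbitrary events, this exponent is familiar in extreme value theory (Ledford and Tawn 1996; Hua and Joe 2011). For the link between hypercontractivity and small sets see Ahlswede and Gács (1976). A product density has $\kappa(p)\ge2$, with equality if two of the $\mu_i$ are non-atomic.

When $\kappa>1$, functions of different coordinates cannot nearly cancel. Other conditions for such sums to form a closed space are discussed by Feshchenko (2016). We need a bound which is uniform in the density.

**Proposition 5 (Sums of marginal functions).** *Let $0<r<R(q)$.*

(a) *All $q'\in\mathscr U_q(r)$ satisfy (5) with a common exponent $k'>1$ and a common constant.*

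(b) *There is a constant $C$ such that, for all $q'\in\mathscr U_q(r)$ and all $q'$-centred $h_i(x_i)$ of finite norm,*
$$\big\|\max_i|h_i|\big\|\le C\,\|h_1+\dots+h_d\|,\tag6$$
*where $\|\cdot\|$ is any one of $\|\cdot\|_{1,q'}$, $\|\cdot\|_{2,q'}$, $\|\cdot\|_{*,q'}$.*

**Proof.** (a) Choose $k<\kappa(q)$ with $k'=k(1-r)/(1+r)>1$. By (2), $q'(A\cap B)\le4q(A\cap B)^{1-r}$ and $q(A)\le4q'(A)^{1/(1+r)}$, and likewise for $B$. Now apply (5).

(b) Put $h=\sum_ih_i$. Let $H$ be the largest and $J$ the second largest of the $|h_i|$. Then
$$H\le|h|+(d-1)J,\qquad q'(J>t)\le Cq'(H>t)^{k'}.\tag7$$
Fix $\sigma\in\,]1,k'[$. By the Markov inequality,
$$\|J\|_{\alpha\sigma,q'}\le C\|H\|_{\alpha,q'},\qquad\alpha=1,2.\tag8$$

Suppose that (6) fails in $L^\alpha$. Then there are $q^n\in\mathscr U_q(r)$ and $q^n$-centred $h_i^n$ with $\|H^n\|_{\alpha,q^n}=1$ and $\|h^n\|_{\alpha,q^n}\to0$. By (7) and (8) the variables $(H^n)^\alpha$, each under its own $q^n$, are uniformly integrable.

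By (2), $q(A_n)\to0$ if and only if $q^n(A_n)\to0$. So $h^n\to0$ almost everywhere along a subsequence. By the Fubini theorem we can freeze the coordinates other than $x_i$ at a suitable point and obtain constants $c_i^n$ with $h_i^n-c_i^n\to0$ almost everywhere. This convergence holds in $q^n$-probability as well.

The $c_i^n$ are bounded, by the Markov inequality. Uniform integrability then gives $\|h_i^n-c_i^n\|_{\alpha,q^n}\to0$, and centring gives $c_i^n\to0$. This contradicts $\|H^n\|_{\alpha,q^n}=1$.

For the third norm, (7), (8) and the case $\alpha=1$ give
$$\|H\|_{*,q'}\le\|h\|_{*,q'}+C\|J\|_{\sigma,q'}\le\|h\|_{*,q'}+C'\|h\|_{1,q'}\le(1+C')\|h\|_{*,q'}.\qquad\square$$

**Proposition 6.** *A density $q$ is hypercontractive if and only if $\kappa(q)>1$.*

**Proof.** Hypercontractivity applied to indicators gives $\kappa(q)\ge2/\alpha$.

Conversely, let (5) hold with $k>1$. Combining it with $q(A\cap B)\le\min\{q(A),q(B)\}$ gives
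$$q(A\cap B)\le C\{q(A)q(B)\}^{k/(k+1)}.$$
Integrating over the level sets of a coordinate pair $f,g$, we get $\mathrm E_q|fg|\le C\|f\|_{\beta,q}\|g\|_{\beta,q}$ for a fixed $\beta\in\,]1+1/k,2[$.

We remove the constant by means of a spectral gap, an idea which goes back to Glimm (1968). By (6), applied to $f\pm g$, the covariance form has norm less than 1 on $L^2(q_i)\times L^2(q_j)$. It is also bounded on $L^\beta\times L^\beta$. By the Riesz–Thorin theorem its norm on $L^\alpha\times L^\alpha$ is at most $\alpha-1$ when $\alpha<2$ is close to 2. So, for $f,g\ge0$,
$$\mathrm E_q[fg]\le\mathrm E_q[f]\,\mathrm E_q[g]+(\alpha-1)\|f^\circ\|_{\alpha,q}\|g^\circ\|_{\alpha,q}.$$
We conclude with the Cauchy–Schwarz inequality and the convexity inequality
$$\mathrm E_q[f]^2+(\alpha-1)\|f^\circ\|_{\alpha,q}^2\le\|f\|_{\alpha,q}^2,\qquad1<\alpha\le2,$$
of Ricard and Xu (2016). □

## 5. Openness of the margin mapping

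### 5.1. Lifting a change of the margins

The usual open mapping theorems do not apply, because $\hat\varphi$ need not be of class $C^1$ (see Proposition 15). We construct approximate solutions instead. We then pass to the limit using the fact that Orlicz balls of log-likelihoods are convex under mixing.

**Proposition 7 (Lifting).** *Let $\kappa(q)>1$. There are $C,\delta_0>0$ with the following property. If $v_i\in B_{q_i}$ and $\delta=\max_i\|v_i\|_q\le\delta_0$, then there is a $u\in B_q$ with $\|u\|_q\le C\delta$ and $G_i(u)=v_i$ for all $i$.*

**Proof.** Fix $0<r<\min\{R(q),\frac12\}$, and assume that $\delta>0$.

*The linear problem.* Let $q'\in\mathscr U_q(r)$. For bounded $q'$-centred $h_i(x_i)$, inequality (6) and Proposition 2(b) give
$$\Big|\sum_i\mathrm E_{q'}[h_iv_i]\Big|\le C\delta\,\Big\|\sum_ih_i\Big\|_{*,q'}.$$
So the sum on the left is a well-defined bounded linear functional of $\sum_ih_i$. By the Hahn–Banach theorem it is represented by some $z\in L^\phi(q')$ of norm at most $C\delta$, and then $T_i^{q'}z-v_i$ is constant. After centring $z$ under $q$ we have
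$$z\in B_q,\qquad\|z\|_q\le C_0\delta,\qquad(T_i^{q'}z)^\circ=v_i\quad\text{for all }i,\tag9$$
with $C_0$ independent of $q'$. We take $\delta_0=r/(6C_0)$.

*Approximate solutions.* Fix $n$. Put $u_0=0$ and $u_{l+1}=u_l+z_l/n$ for $l<n$, where $z_l$ satisfies (9) with $q'=e_q(u_l)$. This is possible because $\|u_l\|_q\le C_0\delta<r$. By (3) and (4),
$$\|G_i(u_{l+1})-G_i(u_l)-v_i/n\|_{2,q}\le Cn^{-2}.$$
The end points $u^n=u_n$ therefore satisfy $\|u^n\|_q\le C_0\delta$ and $G_i(u^n)\to v_i$ in $L^2(q)$.

*The limit.* Put $y_n=e_q(u^n)/q$ and $b=3C_0\delta\le\frac14$. Since $0\le K_q(u^n)\le\|u^n\|_q\log4$ and $\|1\|_q<1$, we have $\|\log y_n\|_q\le b$. In other words, $y_n$ lies in
$$\{y>0:\mathrm E_q[y^{1/b}+y^{-1/b}]\le4\}.$$
This set is convex and bounded in $L^2(q)$, and it is closed by the Fatou lemma. So a subsequence converges weakly to one of its elements $y$, and $\mathrm E_q[y]=1$.

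Now $T_i^qy_n=c_i^n\exp G_i(u^n)$ for some constants $c_i^n$. Along a further subsequence, $G_i(u^n)\to v_i$ almost everywhere and $c_i^n\to c_i$, which is finite by the Fatou lemma. As $T_i^qy_n$ is bounded in $L^2(q)$, it converges to $c_ie^{v_i}$ in $L^1(q)$. Hence $T_i^qy=c_ie^{v_i}$. Then $u=(\log y)^\circ$ satisfies $G_i(u)=v_i$ and $\|u\|_q\le2b$. □

### 5.2. The obstruction

**Proposition 8.** *If $R(q)<r\le1$, there are $q'\in\mathscr U_q(r)$ and $s>0$ such that $\hat\varphi(\mathscr U_{q'}(s))$ is not a neighbourhood of $\hat\varphi(q')$.*

**Proof.** We perturb $q$ so that certain rare events in two different coordinates almost coincide. Choose $a,b,k$ with
$$R(q)<a<b<r,\qquad\kappa(q)<k<\frac{1+a}{1-a}.$$
As (5) fails for $k$, there are coordinate pairs $A_n,B_n$ with
$$0<t_n=\max\{q(A_n),q(B_n)\}\to0,\qquad c_n=q(A_n\cap B_n)\ge t_n^k .$$
Let $\eta>0$ be small. After passing to a subsequence and renumbering the coordinates, $A_n$ depends on $x_1$, $B_n$ depends on $x_2$, and
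$$\sum_nt_n^{1-a/b}\le\eta,\qquad3\sum_{l>n}t_l^{1-a}\le\tfrac12t_n^{k+2}.\tag{10}$$

Almost every $x$ lies in only finitely many sets $A_n\cup B_n$. Put $u(x)=0$ if it lies in none. Otherwise take the largest such $n$ and put
$$u(x)=\begin{cases}a\log(1/c_n),&x\in A_n\cap B_n,\\-a\log(1/t_n),&x\in A_n\triangle B_n.\end{cases}$$
Then
$$\mathrm E_q[e^{|u|/b}-1]\le\sum_n(c_n^{1-a/b}+2t_n^{1-a/b})\le3\eta .$$
For small $\eta$ this gives $\|u^\circ\|_q\le b+3\eta<r$, so $q'=e_q(u^\circ)\in\mathscr U_q(r)$.

Let $\nu$ be the measure with density $e^uq$. By (10), the set $\bigcup_{l>n}(A_l\cup B_l)$ has measure at most $\frac12t_n^{k+2}$ under both $q$ and $\nu$. Hence
$$\nu(A_n\cap B_n)\ge\tfrac12c_n^{1-a}\ge\tfrac12t_n^{k(1-a)},\qquad\nu(A_n\triangle B_n)\le3t_n^{1+a}.$$
With $\pi_n=q'(A_n)$, which tends to zero, we obtain
$$q'(A_n\triangle B_n)\le C\pi_n^\tau,\qquad\tau=\frac{1+a}{k(1-a)}>1.\tag{11}$$

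Put $m_1^n=(1+2\cdot1_{A_n})q_1'/(1+2\pi_n)$. Since $\|1_{A_n}\|_{q'}\to0$, we have $m_1^n\to q_1'$ in $\mathscr M_1$. Any density $q''$ with margins $(m_1^n,q_2',\dots,q_d')$ satisfies
$$q''(A_n\setminus B_n)\ge\frac{3\pi_n}{1+2\pi_n}-q'(B_n)=\{2+o(1)\}\pi_n .$$
Choose $s>0$ with $\tau(1-s)>1$. By (2) and (11), $q''(A_n\setminus B_n)=o(\pi_n)$ uniformly over $q''\in\mathscr U_{q'}(s)$. So for large $n$ these margins are not attained in $\mathscr U_{q'}(s)$. □

**Theorem 9 (Radius of openness).** *Let $d\ge2$, $q\in\mathscr M$ and $0<r\le1$. The restriction of $\hat\varphi$ to $\mathscr U_q(r)$ is an open mapping if and only if $r\le R(q)$. In particular, $\hat\varphi$ is open on some neighbourhood of $q$ if and only if $q$ is hypercontractive.*

**Proof.** If $r\le R(q)$, every $q'\in\mathscr U_q(r)$ has $\kappa(q')>1$ by Proposition 5(a). By Proposition 7, $\hat\varphi$ maps each neighbourhood of $q'$ onto a neighbourhood of $\hat\varphi(q')$. The converse is Proposition 8. The last statement follows from Proposition 6. □

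The theorem does not involve the interaction. So, near a density which is not hypercontractive, no dependence parameter of any kind can complete the margins to a homeomorphism onto an open subset of a product.

## 6. The inverse of the mixed parametrization

**Definition 10 (Stability).** *A density $q\in\mathscr E$ is* stable *if $F^{-1}$ is Lipschitz on a neighbourhood of $F(q)$.*

If $F$ is open on an open set, then so is $\hat\varphi$. By Theorem 9, $q$ is therefore hypercontractive whenever $F^{-1}$ is continuous on a neighbourhood of $F(q)$.

### 6.1. A criterion

The proof below plays a strong norm against a weak one, in the manner of Ionescu Tulcea and Marinescu (1950).

**Proposition 11.** *Let $q,m\in\mathscr E$ and $\kappa(q)>1$. Suppose that there are $\theta\in\,]0,1[$ and $C$ such that*
$$\mathrm E_m\Big[\exp\Big(\theta^{-1}T_i^{q'}\sum_{j\ne i}|f_j|\Big)\Big]\le C\tag{12}$$
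*for all $i$, all $q'$ near $q$ and all $f_j(x_j)$ with $\|f_j\|_m\le1$. Then $q$ is stable.*

**Proof.** On $V=\prod_iB_{q_i}$ put
$$|f|=\max_i\|f_i\|_m,\qquad|f|_2^2=\sum_i\|f_i\|_{2,q}^2 .$$
Define the operators
$$(S_{q'}f)_i=\Big(T_i^{q'}\sum_{j\ne i}f_j\Big)^\circ,\qquad\Gamma_{q'}=I-\frac1d(I+S_{q'}).$$
By (4) we have $\|(T_i^{q'}-T_i^q)\sum_{j\ne i}f_j\|_{2,q}\le\omega|f|$, where $\omega=\omega(q')\to0$ as $q'\to q$.

*The weak norm.* The operator $I+S_q$ is symmetric for $|\cdot|_2$, with quadratic form $\|\sum_if_i\|_{2,q}^2$. By (6) this form lies between $c|f|_2^2$ and $d|f|_2^2$ for some $c>0$. Hence
$$|\Gamma_{q'}f|_2\le(1-c/d)|f|_2+\omega|f|.\tag{13}$$

*The strong norm.* Fix $\theta<\theta''<\theta'<1$. There is an $\eta>0$ such that
$$\mathrm E_m[e^{|g|/\theta}]\le C\ \text{ and }\ \|g\|_{2,q}\le\eta\quad\text{imply}\quad\|g^\circ\|_m\le\theta'.$$
Indeed, let $g_n$ satisfy the first bound and tend to 0 in $L^2(q)$. Then $\mathrm E_m[\cosh(g_n/\theta'')]\to1$ by uniform integrability, and $\mathrm E_q[g_n]\to0$.

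Let $|f|=1$, and take $q'$ so close to $q$ that $\omega\le\eta/2$. The variable $g=T_i^{q'}\sum_{j\ne i}f_j$ satisfies $\|g\|_{2,q}\le d|f|_2+\omega$. So $|S_{q'}f|\le\theta'$ if $|f|_2\le\eta/(2d)$. In every case $|S_{q'}f|$ is bounded by a constant, by (12). By homogeneity, $|S_{q'}f|\le\theta'|f|+M|f|_2$ for some $M$ and all $f$. Therefore
$$|\Gamma_{q'}f|\le\Big(1-\frac{1-\theta'}d\Big)|f|+\frac Md|f|_2.\tag{14}$$

The norm $N(f)=|f|+(2M/c)|f|_2$ is equivalent to $|\cdot|$. By (13) and (14),
$$N(\Gamma_{q'}f)\le\Big(1-\frac{1-\theta'}d+\frac{2M\omega}c\Big)|f|+\Big(1-\frac c{2d}\Big)\frac{2M}c|f|_2 .$$
So the operators $\Gamma_{q'}$ are strict contractions for $N$, uniformly for $q'$ near $q$.

*The nonlinear equation.* The mapping $(f,w)\mapsto\sum_if_i+w^\circ$ is an isomorphism of $V\times W$ onto $B_q$. In these coordinates $F$ becomes
$$(f,w)\mapsto(G(f,w),\ \iota(q)+w),$$
where $G=(G_1,\dots,G_d)$ is Lipschitz near the origin and vanishes there. For $v\in V$ put
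$$\Psi_{v,w}(f)=f-\{G(f,w)-v\}/d .$$
By (3), $\Psi_{v,w}(f)-\Psi_{v,w}(f')=\int_0^1\Gamma_{q_t}(f-f')\,dt$, where $q_t$ is near $q$ when $f,f',w$ are small.

Hence $\Psi_{v,w}$ is a uniform strict contraction on a small closed $N$-ball. It maps this ball into itself when $(v,w)$ is small enough, and it is Lipschitz in $(v,w)$. Its fixed point solves $G(f,w)=v$ and is a Lipschitz function of $(v,w)$. Since $F$ is injective, $q$ is stable. □

**Proposition 12.** *Let $q\in\mathscr E$, $\alpha>1$ and $(d-1)\alpha<\beta<\infty$. If $T_i^q$ is bounded from $L^\alpha(q_j)$ to $L^\beta(q_i)$ for all $i\ne j$, then $q$ is stable.*

**Proof.** Let $\beta'$ be the exponent conjugate to $\beta$. Testing on indicators gives $\kappa(q)\ge1/\alpha+1/\beta'>1$.

Let $q'\in\mathscr U_q(r)$, and let $f(x_j)$ and $g(x_i)$ be non-negative. By (2) and the hypothesis,
$$\mathrm E_{q'}[fg]\le4\|fg\|_{1/(1-r),q}\le C\|f\|_{\alpha/(1-r),q}\,\|g\|_{\beta'(1+r)/(1-r),q'} .$$
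Duality and one more use of (2) give
$$\|T_i^{q'}f\|_{\beta_r,q}\le C\|f\|_{\alpha_r,q},$$
where $\alpha_r\to\alpha$ and $\beta_r\to\beta$ as $r\to0$. Fix $r$ so small that $\theta=(d-1)\alpha_r/\beta_r<1$. Take $f=e^{|f_j|/\alpha_r}$ with $\|f_j\|_q\le1$. The Jensen inequality yields
$$\mathrm E_q[\exp\{(\beta_r/\alpha_r)T_i^{q'}|f_j|\}]\le C .$$
Averaging over $j\ne i$ and using convexity gives (12) with $m=q$. □

### 6.2. Two margins

**Theorem 13.** *Let $d=2$ and $q\in\mathscr E$. The following are equivalent.*

(a) *$F^{-1}$ is continuous on a neighbourhood of $F(q)$.*

(b) *$F^{-1}$ is Lipschitz on a neighbourhood of $F(q)$.*

(c) *$q$ is hypercontractive.*

*Moreover, for $0<r\le1$, $F$ maps $\mathscr U_q(r)$ homeomorphically onto an open set if and only if $r\le R(q)$.*

**Proof.** Clearly (b) implies (a), and we saw after Definition 10 that (a) implies (c). Under (c), Proposition 12 applies with $\beta=\alpha/(\alpha-1)>\alpha$, and this gives (b).

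If $r\le R(q)$, every point of $\mathscr U_q(r)$ is hypercontractive by Propositions 5(a) and 6, and is therefore stable. So $F$ is open on $\mathscr U_q(r)$. If $r>R(q)$, it is not open there, by Theorem 9. □

### 6.3. Any number of margins near independence

**Theorem 14 (One third of the chart).** *For every $d\ge2$, all densities in $\mathscr U_p(\frac13)$ are stable. Thus $F$ is a locally bi-Lipschitz homeomorphism of $\mathscr U_p(\frac13)$ onto an open set. If two of the $\mu_i$ are non-atomic, then $F^{-1}$ has a point of discontinuity in $F(\mathscr U_p(r))$ for every $r\in\,]\frac13,1]$.*

**Proof.** Let $0<r<\frac13$ and $q\in\mathscr U_p(r)$. Since $R(p)\ge\frac13$, we have $\kappa(q)>1$. We check (12) with $m=p$ for all $q'=e_p(u)\in\mathscr U_p(r)$.

Put $Z=T_i^pe^{|u|/r}$, so that $\mathrm E_p[Z]\le4$. Fix $x_i$ with $Z<\infty$. Let $P$ and $Q$ be the conditional laws of the other coordinates under $p$ and $q'$. Their Kullback–Leibler information
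$$D=\mathrm E_Q[u]-\log\mathrm E_P[e^u]$$
is finite. We use the entropy inequality $\mathrm E_Q[g]\le D+\log\mathrm E_P[e^g]$ twice.

With $g=u/r$ it gives $\mathrm E_Q[u]\le r(D+\log Z)$. By the Jensen inequality, $-\log\mathrm E_P[e^u]\le\mathrm E_P|u|\le r\log Z$. Adding these bounds, we get
$$D\le\theta\log Z,\qquad\theta=\frac{2r}{1-r}<1 .$$
Next take $g=\sum_{j\ne i}|f_j|$, whose terms are independent under $P$. This gives
$$T_i^{q'}g\le\theta\log Z+(d-1)\log4 .$$
So (12) holds, and $q$ is stable.

If two factors are non-atomic, then $R(p)=\frac13$. By Theorem 9, $F$ is not open on any larger ball. □

### 6.4. The Fréchet class

Near a stable density, the Fréchet class of densities with the same margins is the graph of a Lipschitz function of the interaction. Pistone and Rogantin (1999, Remark 34) point out that class $C^1$ for the induced mapping would make its fibres submanifolds. This regularity can fail even at $p$.

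**Proposition 15.** *Let $\mu_1$ and $\mu_2$ be non-atomic. Then $\mathscr N=\{q\in\mathscr E:\hat\varphi(q)=\hat\varphi(p)\}$ is not a $C^1$ submanifold near $p$, and $\hat\varphi$ is not of class $C^1$ near $p$.*

**Proof.** Let $\xi(x_1)\in\{-1,0,1\}$ and $\zeta(x_2)\in\{-1,1\}$ be $p$-centred, with $p(\xi\ne0)=2t$. The event $D=\{\xi\zeta=-1\}$ has $p(D)=t$. For fixed $\epsilon>0$, the density $\{1+(1-t^\epsilon)\xi\zeta\}p$ lies in $\mathscr N$. As $t\to0$, its coordinate is $u=\epsilon(\log t)1_D+o(1)$ in norm, and $\|u\|_p\to\epsilon$.

Let $q'=e_p(u')\in\mathscr N$ with $\|u'\|_p<1$. Since $q'(D)\le p(\xi\ne0)=2t$, the Jensen inequality gives
$$\mathrm E_p[u'\mid D]\le\log2+K_p(u')\le\log8 .$$
It also gives $|\mathrm E_p[z\mid D]|\le\|z\|_p\log(4/t)$ for every $z$. Hence $\|u+u'\|_p\ge\epsilon-o(1)$, uniformly in $u'$.

If $s_p(\mathscr N)$ were a $C^1$ submanifold near 0, its distance from $-u$ would be $o(\|u\|_p)$ as $u\to0$ within it. For small $\epsilon$ this is a contradiction.

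If $\hat\varphi$ were of class $C^1$, its derivative at $p$ would be $u\mapsto(T_i^pu)_i$, by (3) and (4). This operator is onto and its kernel $W$ splits, so $\mathscr N$ would be a $C^1$ submanifold near $p$. □

## 7. An example

Let $X_i=\mathbb R$ with Lebesgue measure, and let every $p_i$ be the standard normal density $\gamma$. Let $q$ be the Gaussian density with these margins and with all correlations equal to $\rho\in\,]0,1[$. By (1), $q\in\mathscr E$.

**Proposition 16.** *For every $d\ge2$, the density $q$ is hypercontractive and $R(q)=(1-\rho)/(3+\rho)$. It is stable if and only if $(d-1)\rho^2<1$.*

**Proof.** On functions of $x_j$, $j\ne i$, the operator $T_i^q$ is the Mehler operator $T$ with parameter $\rho$. It is symmetric and positive semidefinite on $L^2(\gamma)$. By the theorem of Nelson (1973), it is a contraction from $L^\alpha(\gamma)$ to $L^\beta(\gamma)$ for $\beta=1+(\alpha-1)/\rho^2$.

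Taking $\alpha=1+\rho$ gives $\kappa(q)\ge2/(1+\rho)$. Equality holds because, as $t\to\infty$,
$$\log q(x_1>t)\sim-\frac{t^2}2,\qquad\log q(x_1>t,\ x_2>t)\sim-\frac{t^2}{1+\rho}.$$
This gives the value of $R(q)$. If $(d-1)\rho^2<1$, then $\beta>(d-1)\alpha$ for large $\alpha$, and $q$ is stable by Proposition 12.

Conversely, let $q$ be stable and $v\in B_\gamma$. In the notation of Proposition 11, for small $t>0$ there is an $f^t\in V$ with $|f^t|\le Ct$ and $G(f^t,0)=(tv,0,\dots,0)$. By (3) and (4), $(I+S_q)f^t/t\to(v,0,\dots,0)$ in $L^2$.

Regard all components as functions on $\mathbb R$ and add them. Then $g^t=\sum_if_i^t/t$ is bounded in $B_\gamma$, and $\{I+(d-1)T\}g^t\to v$ in $L^2(\gamma)$. As $I+(d-1)T$ is invertible on $L^2(\gamma)$, $g^t$ converges there. Its limit belongs to $B_\gamma$ by the Fatou lemma. Thus $I+(d-1)T$ is invertible on $B_\gamma$.

It remains to show that the spectrum of $T$ on $B_\gamma$ contains $[-\rho^2,0]$. We use eigenfunctions outside $L^2$, of the kind used by Davies and Simon (1986) in $L^1$. Given $\lambda\in\,]-\rho^2,0[$, choose $a\in\mathbb C$ with $\rho^a=\lambda$, so that $\operatorname{Re}a>2$. Let $\psi$ have the Fourier transform
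$$\hat\psi(\xi)=\operatorname{Re}(|\xi|^a)\,e^{-\xi^2/2}.$$
Then $\psi$ is real, bounded and non-zero, and its integral vanishes. It is the real part of a multiple of the Kummer function ${}_1F_1(\frac{a+1}2;\frac12;-\frac{x^2}2)$, so $\psi(x)=O(|x|^{-1-\operatorname{Re}a})$. Hence $\int(1+x^2)|\psi|\,dx<\infty$, and $h=\psi/\gamma$ is a non-zero centred element of the $x\log x$ class.

The Fourier transform of $(Th)\gamma$ is
$$\hat\psi(\rho\xi)\,e^{-(1-\rho^2)\xi^2/2}=\lambda\hat\psi(\xi),$$
so $Th=\lambda h$. By symmetry, $\mathrm E_\gamma[h\,(T-\lambda)g]=0$ for all $g\in B_\gamma$, and $T-\lambda$ does not map $B_\gamma$ onto itself. The spectrum is closed, so it contains $[-\rho^2,0]$. As it does not contain $-1/(d-1)$, we have $(d-1)\rho^2<1$. □

For three Gaussian variables with common correlation $\rho\in[1/\sqrt2,1[$, every small change of the margins can be realized by a proportionally small change of the joint density, by Proposition 7. The proof above shows that this is no longer so if the interaction must be kept fixed.

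## References

Ahlswede, R. and Gács, P. (1976) Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, **4**, 925–939.

Barndorff-Nielsen, O.E. (1978) *Information and Exponential Families in Statistical Theory*. New York: Wiley.

Bergsma, W.P. and Rudas, T. (2002) Marginal models for categorical data. *Ann. Statist.*, **30**, 140–159.

Borwein, J.M., Lewis, A.S. and Nussbaum, R.D. (1994) Entropy minimization, DAD problems, and doubly stochastic kernels. *J. Funct. Anal.*, **123**, 264–307.

Carlier, G. and Laborde, M. (2020) A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, **52**, 709–717.

Cena, A. and Pistone, G. (2007) Exponential statistical manifold. *Ann. Inst. Statist. Math.*, **59**, 27–56.

Csiszár, I. (1975) I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, **3**, 146–158.

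Davies, E.B. and Simon, B. (1986) $L^1$-properties of intrinsic Schrödinger semigroups. *J. Funct. Anal.*, **65**, 126–146.

Eckstein, S. and Nutz, M. (2022) Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, **54**, 5922–5948.

Eifler, L.Q. (1975) Some open mapping theorems for marginals. *Trans. Amer. Math. Soc.*, **211**, 311–319.

Feshchenko, I. (2016) When is the sum of complemented subspaces complemented? arXiv:1606.08048.

Ghosal, P. and Nutz, M. (2022) On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.

Glimm, J. (1968) Boson fields with nonlinear selfinteraction in two dimensions. *Commun. Math. Phys.*, **8**, 12–25.

Hua, L. and Joe, H. (2011) Tail order and intermediate tail dependence of multivariate copulas. *J. Multivariate Anal.*, **102**, 1454–1471.

Ionescu Tulcea, C.T. and Marinescu, G. (1950) Théorie ergodique pour des classes d'opérations non complètement continues. *Ann. Math.*, **52**, 140–147.

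Ledford, A.W. and Tawn, J.A. (1996) Statistics for near independence in multivariate extreme values. *Biometrika*, **83**, 169–187.

Nelson, E. (1973) The free Markoff field. *J. Funct. Anal.*, **12**, 211–227.

Nutz, M. and Wiesel, J. (2023) Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm. *Ann. Probab.*, **51**, 699–722.

Pistone, G. and Rogantin, M.P. (1999) The exponential statistical manifold: mean parameters, orthogonality and space transformations. *Bernoulli*, **5**, 721–760.

Pistone, G. and Sempi, C. (1995) An infinite-dimensional geometric structure on the space of all the probability measures equivalent to a given one. *Ann. Statist.*, **23**, 1543–1561.

Rao, M.M. and Ren, Z.D. (1991) *Theory of Orlicz Spaces*. New York: Dekker.

Ricard, É. and Xu, Q. (2016) A noncommutative martingale convexity inequality. *Ann. Probab.*, **44**, 867–882.

Rüschendorf, L. and Thomsen, W. (1993) Note on the Schrödinger equation and I-projections. *Statist. Probab. Lett.*, **17**, 369–375.

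Santacroce, M., Siri, P. and Trivellato, B. (2016) New results on mixture and exponential models by Orlicz spaces. *Bernoulli*, **22**, 1431–1447.

Sei, T. and Yano, K. (2024) Minimum information dependence modeling. *Bernoulli*, **30**, 2623–2643.
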